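# Human Expertise as a Source of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is rarely judged on the distribution it was trained on: users overrule it on cases of their own choosing, and populations drift. No learning algorithm can stay competitive under all such reweightings, even mild ones. We show that an algorithm which consults a human expert can, and we determine exactly how good the expert must be. Let $\Gamma$ be the smallest odds ratio along the expert's ROC curve. One forecast can be guaranteed to match the best model in a class, for every bounded proper loss and every reweighting of cases by factors in $[1/\Lambda,1]$, if and only if $\Lambda^2\le\Gamma$. The weights may depend on private information and on the outcome, and the benchmark may be tuned to them. With $n$ examples and a class of dimension $d$, the regret is $\tilde O(d/n)$ below this threshold, $\tilde O(\sqrt{d/n})$ at it, and bounded away from zero above it. The same mechanism removes a computational barrier: with an expert who is right $51\%$ of the time on each case, the best origin-centered hyperplane under Gaussian inputs can be matched in polynomial time, for arbitrary labels. Finally, we find the exact limiting regret for every finite decision problem.

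## 1 Introduction

A hospital which deploys a risk score does not control the cases on which the score is used. Physicians follow it for some patients and overrule it for others, often because of something they noticed at the bedside. The patients left to the algorithm are a biased sample of those it was trained on, and each physician induces a different bias.

Alur, Raghavan and Shah [1] study two aspects of this situation. They show that an expert with side information can reduce squared error within sets of inputs that no model in a class $\mathcal F$ can tell apart. Separately, they show that one predictor can be nearly optimal for many users, provided that each user complies according to a simple function of the algorithm's inputs. For unrestricted compliance they prove an impossibility result. Side information is thus what makes their expert useful, and also what their model of compliance must exclude. This leads us to ask:

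<p align="center"><em>How much unexplained noncompliance can a given expert make up for?</em></p>

**Example: two physicians.** Consider patients whom no algorithm can separate, half of whom are ill. One physician always complies when the patient is ill, and complies half of the time otherwise. A second physician does the reverse. On the first physician's compliant cases, the constant prediction "ill" is right two thirds of the time. On the second's, the same is true of "healthy". No algorithm matches both benchmarks.

Now add a reader whose verdict is right with probability $2/3$, for ill and healthy patients alike. Repeating her verdict matches both benchmarks at once. At other base rates this reader is not good enough. Our results show that accuracy $4/5$ is exactly what is needed to handle every base rate, every loss, and every physician who complies with probability at least $1/2$ on each case.

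**Contributions.** We identify a single number, the expert's *odds ratio* $\Gamma$, which determines the answer. In Section 4 we give an explicit rule for combining a risk score with expert feedback. The rule is simultaneously near-optimal for all users whose compliance probabilities vary arbitrarily within a factor $\sqrt\Gamma$. We prove that no method tolerates a larger factor, and we give nearly matching bounds on the rate of learning. In Section 5 we reach every factor below the threshold in polynomial time for Gaussian hyperplanes. Without an expert, that problem is hard for statistical query algorithms even under full compliance. In Section 6 we treat arbitrary finite outcome spaces, where the threshold becomes a Blackwell comparison between the expert and the users.

## 2 Related work

**Human-AI complementarity.** Our starting point is the indistinguishability framework of [1, 2]. Agreement protocols [3] combine two parties' information on a fixed distribution, and [4] observes that residual predictive signal need not change any decision. Human-specified bounds can protect an algorithm trained on contaminated data [5]. Our reading of compliance is compatible with the potential outcomes model of [6].

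**One predictor for many users.** Multicalibration [7] and omniprediction [8, 9] give guarantees over many groups or many losses. Panprediction [10] gives both, at rate $n^{-1/2}$, for groups drawn from a class of bounded complexity. Conditions for faster multi-group rates are studied in [11]. Our users range over a class of unbounded complexity. Our risk score satisfies a mass-sensitive form of the step calibration in [10]. We learn it by the minimax and online-to-batch approach, and errors scaling with the square root of an event's mass appear in [12, 13].

**Bounded selection bias.** Our model of users follows the sensitivity models of [14, 15]. Learning methods for such models minimize worst-case risk [16] or worst-case regret [17, 18]. We ask when side information makes the worst-case regret *zero*. The idea that bounded bias cannot explain away a large association goes back to [19]. We also use Blackwell's comparison of experiments [20]. Experiments with a fixed odds ratio arise in the study of bounded-range privacy [21].

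**Abstention.** Bousquet and Zhivotovskiy [22] obtain the rate $\tilde O(d/n)$ for agnostic classification when abstaining costs slightly less than guessing, and they interpret abstention as deferral to a weak expert. An online analog is given in [23]. This is the closest precedent for our fast rate. It corresponds to one loss and one fully compliant user.

**Learning hyperplanes.** Section 5 uses the algorithms of [24] and [25] as subroutines. Combining them by localization is due to Daniely [26], who obtains a multiplicative approximation to the optimal error. Localization by Gaussian rejection sampling is from [27].

## 3 Methodology and preliminaries

**Notation.** Let $X\in\mathcal X$ be the algorithm's input, $Y\in\{0,1\}$ the outcome, and $H$ the expert's feedback, which may lie in any measurable space. Let $\mathcal F$ be a class of predictors $f:\mathcal X\to[0,1]$. Let $\Pi$ be a class of simple compliance policies $\pi:\mathcal X\to\{0,1\}$ which includes $\pi\equiv1$. Write $\mathcal A$ for the family of sets $\{\pi=1,f>c\}$ and $\{\pi=1,f\le c\}$, and $d\ge1$ for its VC dimension. Up to a constant factor, $d$ is at most the pseudo-dimension of $\mathcal F$ plus the VC dimension of $\Pi$. We make the usual measurability assumptions, and $C_0,C_1,C_2$ denote absolute constants.

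**Losses.** For a cutoff $c\in(0,1)$, let
$$\ell_c(q,y)=c(1-y)\mathbf 1\{q>c\}+(1-c)\,y\,\mathbf 1\{q\le c\}.$$
Let $\mathcal L$ be the set of mixtures of these losses. Misclassification loss is $2\ell_{1/2}$, and squared error is $2\int_0^1\ell_c\,dc$. Up to scaling, tie-breaking and terms depending only on $y$, the set $\mathcal L$ contains every bounded proper loss [29].

**Users.** A user complies with probability $\pi(X)\,\omega$. Here $\pi\in\Pi$, and $\omega$ is *any* random variable with values in $[1/\Lambda,1]$. It may depend on the input, the outcome, the feedback and the forecast. The model of [1] is the case $\Lambda=1$.

**Definition 3.1 (Regret).** The regret of a forecast $Q\in[0,1]$ at level $\Lambda\ge1$ is
$$\mathrm{Reg}_\Lambda(Q)=\sup_{\ell\in\mathcal L,\;f\in\mathcal F,\;\pi\in\Pi,\;\omega}\ \mathbb E\Big[\pi(X)\,\omega\,\big(\ell(Q,Y)-\ell(f(X),Y)\big)\Big].$$

The benchmark $f$ does not see $H$, but it is chosen with full knowledge of the user and the loss. Dividing by the user's compliance rate gives the excess loss conditional on compliance. The definition also covers distribution shift. If the deployment distribution has density proportional to $\omega$, then regret at most $\varepsilon$ implies excess risk at most $\Lambda\varepsilon$ in deployment.

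**The strength of an expert.** A *channel* $W=(W_0,W_1)$ specifies the law of $H$ under each outcome. Its ROC curve $R_W(s)$ is the largest true positive rate of a randomized test whose false positive rate is at most $s$. The curve along which the odds of these two rates have constant ratio $\Gamma$ is
$$R_\Gamma(s)=\frac{\Gamma s}{1+(\Gamma-1)s}.$$

**Definition 3.2 (Odds ratio).** The odds ratio of a channel is $\Gamma(W)=\sup\{\Gamma\ge1:R_W\ge R_\Gamma\text{ on }[0,1]\}$.

An uninformative expert has odds ratio $1$. A binary verdict with $\mathrm{TPR}\ge\mathrm{FPR}$ has odds ratio $\min\{\mathrm{TPR}/\mathrm{FPR},\ \mathrm{TNR}/\mathrm{FNR}\}$. This is because the ratio decreases along each segment of its ROC curve toward the corner of the unit square.

**Incorporating the expert.** Fix a finite $\Gamma\le\Gamma(W)$, and let $L=dW_1/dW_0\in[0,\infty]$.

> **Algorithm 1: A robust update**
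>
> **Inputs:** a risk score $V\in[0,1]$, feedback $H$, a channel $W$, and $\Gamma$.
>
> 1. Draw $\xi$ uniformly from $[0,1]$ and set $U=W_0\{L>L(H)\}+\xi\,W_0\{L=L(H)\}$.
> 2. Return the forecast $Q$ given by
> $$\frac{Q}{1-Q}=\frac{V}{1-V}\cdot\frac{\sqrt\Gamma}{1+(\Gamma-1)U},$$
> with $Q=V$ if $V\in\{0,1\}$.

The statistic $U$ is a p-value: the fraction of healthy patients who would look at least as suspicious to the expert. If $R_W=R_\Gamma$, the likelihood ratio is $R_\Gamma'(U)$, and step 2 applies the *square root* of the Bayesian update. The rule does not depend on the loss, the user or $\Lambda$.

**Definition 3.3 (Valid statistic).** A statistic $U\in[0,1]$ is *$\Gamma$-valid* if, almost surely and for all $s\in[0,1]$,
$$\mathbb P(U<s\mid X,Y=0)\le s,\qquad \mathbb P(U<s\mid X,Y=1)\ge R_\Gamma(s).$$

Suppose the expert uses a channel $W_x$ at input $x$, with $\Gamma(W_x)\ge\Gamma$. By the Neyman–Pearson lemma, step 1 applied with $W_X$ gives a $\Gamma$-valid statistic. A lower bound on the expert's skill can also suffice. If $\mathbb P(H=Y\mid X,Y)\ge\frac12+\gamma$, then step 1 applied with the symmetric channel of accuracy $\frac12+\gamma$ is $\Gamma$-valid for $\Gamma=\frac{1+2\gamma}{1-2\gamma}$.

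## 4 Technical results

We first give a guarantee within indistinguishable subsets, then a learning guarantee, and then the converses. Proofs appear in Appendix C.

Following [1], a set $S$ is *$\alpha$-indistinguishable* with respect to $\mathcal A$ and a target $Z$ if $|\mathrm{Cov}(\mathbf 1_A(X),Z\mid X\in S)|\le\alpha$ for all $A\in\mathcal A$.

**Theorem 4.1.** *Suppose $H$ takes $m$ values, and $S$ is $\alpha$-indistinguishable with respect to $\mathcal A$ and each target $\mathbf 1\{Y=y,H=h\}$. Run Algorithm 1 with $V=\mathbb E[Y\mid X\in S]$, the expert's channel $W_S$ conditional on $X\in S$, and $\Gamma\le\Gamma(W_S)$. Then, conditional on $X\in S$,*
$$\mathrm{Reg}_\Lambda(Q)\le m\alpha\qquad\text{for every }\Lambda\le\sqrt\Gamma.$$

This result needs no model of the expert's behavior. The subset only has to be indistinguishable to simple tests, yet the conclusion covers users of unlimited complexity.

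For a sense of scale, [1] identify a subset of chest X-rays on which all eight benchmark classifiers agree, so that $\alpha=0$ when $\Pi=\{1\}$. One radiologist has sensitivity $84.0\%$ and specificity $42.9\%$ there. Taken as population values, these give $\Gamma\approx1.47$, which covers arbitrary compliance probabilities between $0.83$ and $1$.

**Learning the score.** Our main result uses a risk score trained without any expert feedback. The score is randomized: $V$ is drawn from a distribution which depends only on $X$.

**Theorem 4.2.** *There is a learner which, given $n\ge2$ independent copies of $(X,Y)$, outputs a score $V$ with the following property with probability at least $1-\delta$. Let*
$$\alpha=C_0\sqrt{\frac{d\log n+\log(1/\delta)}{n}}.$$
*For every $\Gamma\ge1$, every $\Gamma$-valid $U$ and every $\Lambda\le\sqrt\Gamma$, the forecast in step 2 of Algorithm 1 satisfies*
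$$\mathrm{Reg}_\Lambda(Q)\le\min\Big\{\frac{8\alpha^2}{\sigma},\ 16\alpha\Big\},\qquad\text{where }\sigma=1-\frac{\Lambda}{\sqrt\Gamma}.$$
*Suppose instead that $U$ is computed from estimated channels $\widehat W_x$ with $\Gamma(\widehat W_x)\ge\Gamma$. Then the bound holds with $\alpha+\zeta$ in place of $\alpha$, where $\zeta^2=\mathbb E\int\big(\sqrt{dW_{X,Y}}-\sqrt{d\widehat W_{X,Y}}\big)^2$ is the Hellinger error of the estimate.*

One score therefore serves all experts, users and losses. Any strength the expert has to spare, measured by the slack $\sigma$, speeds up learning. In particular, in the model of [1], where $\Lambda=1$, any fixed $\Gamma>1$ improves the rate from $n^{-1/2}$ to $n^{-1}$, up to logarithms.

**The threshold is exact.** In the next result the learner may be arbitrary. It knows the channel and sees expert feedback on all of its training data.

**Theorem 4.3.** *Suppose that, given $X$ and $Y$, the feedback has law $W_Y$.*

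*(a) Let $\mathcal X$ be infinite and let $\mathcal F$ contain the constants $0$ and $1$. For every channel $W$ and every $\Lambda>\sqrt{\Gamma(W)}$ there is $\rho>0$ such that, for every $n$, every learner has $\mathbb E\,\mathrm{Reg}_\Lambda\ge\rho$ on some distribution. This holds even for users who depend on $X$ alone.*

*(b) Let $R_W=R_\Gamma$ and $\Lambda\le\sqrt\Gamma$. Suppose the sets $\{f>1/2\}$ shatter $d'$ points, where $2\le d'\le n$. Then every learner has, on some distribution,*
$$\mathbb E\,\mathrm{Reg}_\Lambda\ge\frac{1}{C_1\sqrt\Gamma}\min\Big\{\frac{d'}{\sigma n},\ \sqrt{\frac{d'}{n}}\Big\}.$$

Part (a) shows that the threshold in Theorem 4.2 is sharp for *each* channel. An algorithm working alone has $\Gamma=1$, so it tolerates no $\Lambda>1$ at any sample size. Part (b) shows that, for bounded $\Gamma$, the worst-case dependence on $d$, $n$ and $\sigma$ is optimal up to a logarithm.

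## 5 Efficient learning of hyperplane classifiers

The learner in Theorem 4.2 is not computationally efficient, and [1] note that finding indistinguishable subsets can be difficult for rich classes. Their illustrative class, hyperplane classifiers, already shows the problem. Even for Gaussian inputs in $\mathbb R^D$, statistical query algorithms need complexity $D^{\Omega(1/\varepsilon^2)}$ to come within $\varepsilon$ of the best hyperplane [28]. An expert removes $\varepsilon$ from the exponent.

**Theorem 5.1.** *Let $X$ be standard Gaussian in $\mathbb R^D$, $D\ge2$, and let the law of $Y$ given $X$ be arbitrary. Let $1\le\Lambda<\sqrt\Gamma$ and $\sigma=1-\Lambda/\sqrt\Gamma$. There is an algorithm which uses samples of $(X,Y)$, runs in time*
$$D^{\mathrm{poly}(\Gamma/\sigma)}\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big),$$
*and outputs a rule $Q=Q(X,U)\in\{0,1\}$. With probability at least $1-\delta$,*
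$$\mathbb E\big[\omega\,(\mathbf 1\{Q\ne Y\}-\mathbf 1\{f(X)\ne Y\})\big]\le\varepsilon$$
*for every $\Gamma$-valid $U$, every $\omega\in[1/\Lambda,1]$, and every $f(x)=\mathbf 1\{\langle\beta,x\rangle>0\}$ with $\beta\neq0$.*

Taking $\Lambda=1$, an expert with $\mathbb P(H=Y\mid X,Y)\ge0.51$ allows error within $\varepsilon$ of the best hyperplane in time $\mathrm{poly}(D,1/\varepsilon)$. This holds even when that hyperplane is far more accurate than the expert. The reason is that the expert's gain is proportional to how often the rule disagrees with $f$. The optimization error only has to be small *relative to that disagreement*.

## 6 Robustness beyond binary outcomes

Now let $Y\in[k]$, and fix a loss $\ell(b,y)\in[0,1]$ over actions $b\in[M]$. Given $X$ and $Y$, the feedback has a known law $W_Y$. The space $\mathcal X$ is infinite. The class $\mathcal F$ consists of maps $\mathcal X\to[M]$ and includes the constants, and the sets $\{\pi=1,f=b\}$ have VC dimension $d$. Regret is defined as before, for this loss and for weights $\omega=\omega(X,Y)$. We allow $\Lambda=\infty$, which leaves compliance unrestricted.

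Each randomized rule from feedback to actions has a risk vector $R\in[0,1]^k$, which lists its expected loss under each outcome. These vectors form a compact convex set $\mathcal R$. Writing $v$ for a distribution on $[k]$, define
$$\rho_\Lambda=\max_{v}\ \min_{R\in\mathcal R}\ \max_{b\in[M],\ \omega\in[1/\Lambda,1]^k}\ \sum_yv_y\,\omega_y\,\big(R_y-\ell(b,y)\big).$$

A *$\Lambda$-selection channel* has finitely many outputs $j$ and takes the form
$$T(j\mid y)=\frac{\nu_j\,\omega_{j,y}}{\sum_i\nu_i\,\omega_{i,y}},$$
where $\nu$ is a distribution and $\omega_{j,y}\in[1/\Lambda,1]$. It describes what one learns about the outcome from the identity of a user who complied.

**Theorem 6.1.** *Let $\alpha=C_0\sqrt{(d\log n+\log(M/\delta))/n}$.*

*(a) Every learner has worst-case expected regret at least $\rho_\Lambda$, even against users who depend on $X$ alone. Some learner has regret at most $\rho_\Lambda+4M\alpha$ with probability at least $1-\delta$.*

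*(b) For finite $\Lambda$, we have $\rho_\Lambda=0$ if and only if, under every prior, the Bayes risk of $W$ is at most that of every $\Lambda$-selection channel.*

*(c) If $\rho_{\Lambda'}=0$ for some finite $\Lambda'>\Lambda$, then some learner has regret at most $4M\alpha^2/(1-\Lambda/\Lambda')$ with probability at least $1-\delta$.*

Blackwell's theorem [20] states that $W$ has no larger Bayes risk than $T$ in every decision problem exactly when $T$ is a randomized post-processing of $W$. Vanishing regret is therefore attainable for every loss if and only if the expert can simulate every $\Lambda$-selection channel. Appendix A makes this condition explicit for confusion matrices.

## 7 Discussion and limitations

An expert is usually valued by the accuracy she adds on the training distribution. Our results identify a second benefit, which no amount of training data can guarantee: protection against reweightings that the designer cannot model.

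Several limitations remain. Theorems 4.2 and 5.1 require the expert to be informative at every input. Theorem 4.1 does not, but it needs subsets built from expert-labeled data. A weak expert covers only a small $\Lambda$, although panels of independent experts cover exponentially more (Appendix A). The benchmark is always a model which does not see the feedback. Our efficient algorithm is specific to Gaussian inputs, hyperplanes through the origin and misclassification loss, and its exponent is large for weak experts. Finally, for more than two outcomes our rule depends on the loss, and we do not know the threshold for a single forecast that serves all losses.

## Appendix A. Additional technical results

### A.1 Panels of experts

Let $\mathrm{BC}(W)=\int\sqrt{dW_0\,dW_1}$. This coefficient multiplies across experts who are independent given $(X,Y)$. By the next lemma, $J$ such experts with channel $W$ cover every $\Lambda\le\mathrm{BC}(W)^{-J}$.

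**Lemma A.1.** *Every channel satisfies $\Gamma(W)\ge\mathrm{BC}(W)^{-2}$.*

*Proof.* Fix $s\in(0,1)$ with $r=R_W(s)<1$, and note that $r\ge s$. We must show that $\mathrm{BC}(W)^2\ge\frac{s(1-r)}{r(1-s)}$. The Neyman–Pearson test at level $s$ has a threshold $\tau\in[\frac{1-r}{1-s},\frac rs]$. Splitting the integral according to this test gives
$$\mathrm{BC}(W)\ge s\sqrt\tau+(1-r)/\sqrt\tau.$$
If $s\le\frac12\le r$, the right side is at least $2\sqrt{s(1-r)}$, and $r(1-s)\ge\frac14$. If $r<\frac12$, it is smallest at $\tau=r/s$, where it equals $\sqrt{s/r}$. If $s>\frac12$, it is smallest at $\tau=\frac{1-r}{1-s}$, where it equals $\sqrt{(1-r)/(1-s)}$. Each case gives the claim. ∎

### A.2 Confusion matrices

**Corollary A.2.** *In Section 6, let $\Lambda$ be finite and let $W$ be an invertible $k\times k$ stochastic matrix with rows indexed by outcomes. Then $\rho_\Lambda=0$ for every loss if and only if, in each row of $W^{-1}$, the positive entries sum to at least $\Lambda^2$ times the absolute sum of the negative entries.*

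*Proof.* The rows of $W^{-1}T$ sum to one, so $T$ is a post-processing of $W$ exactly when $W^{-1}T\ge0$. Each column of a $\Lambda$-selection channel is a nonnegative multiple of a vector $\omega_j/\sum_i\nu_i\omega_i$ in the cube $[1/\Lambda,\Lambda]^k$. Each vertex of this cube is a limit of such vectors: take two users with opposite extreme weights and let $\nu_1\to0$. The condition is thus that $W^{-1}u\ge0$ at every vertex $u$, which is the stated inequality. ∎

## Appendix B. Learning risk scores

Let $\mathcal Y$ be a finite outcome set. Let $\mathcal V$ be a finite set of distributions on $\mathcal Y$ which comes within total variation $1/n$ of every distribution. For $u:\mathcal V\times\mathcal Y\to[0,1]$, write $\bar u(v)=\mathbb E_{y\sim v}\,u(v,y)$.

**Lemma B.1.** *Let $\mathcal U$ be a finite family of such functions, and let $\mathcal A$ have VC dimension $d\ge1$. From $n\ge2$ samples one can learn a randomized score $V\in\mathcal V$ such that, with probability at least $1-\delta$, for all $A\in\mathcal A$ and $u\in\mathcal U$,*
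$$\Big|\sqrt{\mathbb E[\mathbf 1_A\,u(V,Y)]}-\sqrt{\mathbb E[\mathbf 1_A\,\bar u(V)]}\Big|=O\Big(\sqrt{\tfrac{d\log n+\log(|\mathcal U|/\delta)}{n}}\Big).\tag{1}$$

*Proof.* **A finite cover.** Let $T=\lfloor n/2\rfloor$. Choose one representative of $\mathcal A$ for each membership pattern on the first $T$ inputs. There are at most $(T+1)^d$ representatives. Apply the $\varepsilon$-net theorem [30] to symmetric differences. With probability $1-\delta/2$, every $A$ differs from its representative on a set of mass $O((d\log n+\log(1/\delta))/n)$. Since $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$, it suffices to prove (1) for the representatives.

**An online procedure.** Let $i=(A,u,\lambda)$ range over representatives, $u\in\mathcal U$ and $\lambda\in\{\pm1/T,\pm2/T,\dots,\pm1\}$. Let $N$ be the number of indices, and define
$$E_i(x,v,y)=\exp\Big\{\mathbf 1_A(x)\big(\lambda u(v,y)-(e^\lambda-1)\bar u(v)\big)\Big\}\in(0,e].$$
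By convexity,
$$e^{\lambda z}\le1+(e^\lambda-1)z\qquad\text{for }z\in[0,1],\tag{2}$$
so $\mathbb E_{y\sim v}E_i\le1$. Hence for every law of $y$, some $v\in\mathcal V$ gives $\mathbb E_yE_i\le1+e/n$ for all $i$.

Start with weights $K_i=1$, and process $T$ fresh samples $(x_j,y_j)$. In round $j$, the minimax theorem gives for each $x$ a distribution $\mu_j(x)$ on $\mathcal V$ such that
$$\sum_iK_i\,\mathbb E_{v\sim\mu_j(x)}E_i(x,v,y)\le(1+e/n)\sum_iK_i\qquad\text{for all }y.$$
It can be chosen to depend on $x$ only through membership in the representatives. We then multiply each $K_i$ by $\mathbb E_{v\sim\mu_j(x_j)}E_i(x_j,v,y_j)$. At the end, every weight is at most $e^{e/2}N\le4N$. The final score draws $j$ uniformly and then $V\sim\mu_j(X)$.

**Analysis.** Fix $A$ and $u$, and put
$$S=\sum_j\mathbf 1_A(x_j)\,\mathbb E_{v\sim\mu_j(x_j)}u(v,y_j),\qquad \bar S=\sum_j\mathbf 1_A(x_j)\,\mathbb E_{v\sim\mu_j(x_j)}\bar u(v).$$
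Replacing each summand by its expectation given the past yields $S^\circ=T\,\mathbb E[\mathbf 1_Au(V,Y)]$ and $\bar S^\circ=T\,\mathbb E[\mathbf 1_A\bar u(V)]$. Let $B=\log(4N/\delta)\ge1$. We claim that
$$\lambda a-(e^\lambda-1)a'\le B\quad\text{for all }\lambda\text{ in the grid}\tag{3}$$
for each pair $(a,a')\in\{(S,\bar S),(S,S^\circ),(\bar S,\bar S^\circ)\}$. For the first pair, this follows from the bound on the weights and Jensen's inequality. For the other two, (2) shows that the exponential of the left side is the final value of a nonnegative supermartingale starting at $1$. Markov's inequality and a union bound give (3) for all indices with probability $1-\delta/2$.

Since $e^\lambda-1\le\lambda+\lambda^2$, inequality (3) gives $|a-a'|\le\lambda a'+B/\lambda$ for each positive $\lambda$ in the grid. If $a'\le B$, take $\lambda=1$ to get $|\sqrt a-\sqrt{a'}|\le\sqrt{2B}$. Otherwise, since $a'\le T$, the grid contains some $\lambda$ between $\sqrt{B/a'}$ and $2\sqrt{B/a'}$. This gives $|a-a'|\le3\sqrt{Ba'}$, and so $|\sqrt a-\sqrt{a'}|\le3\sqrt B$. By the triangle inequality, $|\sqrt{S^\circ}-\sqrt{\bar S^\circ}|\le9\sqrt B$. Dividing by $\sqrt T$ proves (1). ∎

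## Appendix C. Proofs of primary results

Throughout, $G=\sqrt\Gamma$. We write $z_+$ and $z_-$ for the positive and negative parts of $z$, and we identify $v\in[0,1]$ with the Bernoulli law of mean $v$.

### C.1 Proofs from Section 4

Every loss in $\mathcal L$ is a mixture, so it suffices to bound the regret for each $\ell_c$. Fix $c$, $f$ and $\pi$. Let $A_0=\{\pi=1,f\le c\}$ and $A_1=\{\pi=1,f>c\}$, and let $\Delta_b=\ell_c(Q,Y)-\ell_c(b,Y)$. Whatever $\omega$ depends on,
$$\mathbb E\big[\pi\,\omega\,(\ell_c(Q,Y)-\ell_c(f(X),Y))\big]\le\sum_{b=0}^1\mathbb E\Big[\mathbf 1_{A_b}\Big((\Delta_b)_+-\frac{(\Delta_b)_-}{\Lambda}\Big)\Big].\tag{4}$$

The next lemma says that, if the score is correct, the forecast's gains over either decision are at least $G$ times its losses.

**Lemma C.1.** *There are functions $u_b^\pm(v,y)$, each of the form $\mathbf 1\{y=y_0\}g(v)$ with $g:[0,1]\to[0,1]$ monotone, such that:*

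1. *If $U$ is $\Gamma$-valid, then $\mathbb E[(\Delta_b)_+\mid X,V,Y]\le u_b^+(V,Y)$ and $\mathbb E[(\Delta_b)_-\mid X,V,Y]\ge u_b^-(V,Y)$.*
2. *For every $v$, $\ G\,\bar u_b^+(v)\le\bar u_b^-(v)$.*

*Proof.* Let $o=\frac{(1-c)v}{c(1-v)}\in[0,\infty]$. When $V=v$, we have $Q>c$ exactly when $oG>1+(\Gamma-1)U$. Define
$$s(v)=\begin{cases}0&o\le1/G,\\ (oG-1)/(\Gamma-1)&1/G<o\le G,\\ 1&o>G,\end{cases}\qquad r(v)=R_\Gamma(s(v)).$$
Both functions are nondecreasing. In the three cases, the event $Q>c$ is impossible, equal to $\{U<s\}$, and certain, respectively. Its conditional probability is thus at most $s$ when $Y=0$ and at least $r$ when $Y=1$. This proves part 1 with
$$u_0^+=c(1-y)s,\quad u_0^-=(1-c)yr,\quad u_1^+=(1-c)y(1-r),\quad u_1^-=c(1-y)(1-s).$$

Part 2 is immediate for $v\in\{0,1\}$. For other $v$, dividing by $c(1-v)$ turns it into
$$Gs\le o\,r\qquad\text{and}\qquad G\,o\,(1-r)\le1-s.$$
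In the first and third cases, these follow from $Go\le1$ and $G\le o$, respectively. In the middle case $1+(\Gamma-1)s=oG$. Hence $r=Gs/o$ and $1-r=(1-s)/(oG)$, and both hold with equality. ∎

**Lemma C.2.** *Let $1\le\Lambda\le\Lambda'<\infty$ and $\sigma=1-\Lambda/\Lambda'$. Suppose $a^+,a^-,\bar a^+,\bar a^-\in[0,1]$ satisfy*
$$\sqrt{a^+}\le\sqrt{\bar a^+}+\alpha,\qquad \sqrt{a^-}\ge\sqrt{\bar a^-}-\alpha,\qquad \Lambda'\bar a^+\le\bar a^-.$$
*Then $a^+-a^-/\Lambda\le\min\{4\alpha^2/\sigma,\ 8\alpha\}$.*

*Proof.* Let $x=\sqrt{a^-/\Lambda}\le1$. The hypotheses give $\sqrt{a^+}\le\sqrt{1-\sigma}\,x+2\alpha$. Hence
$$a^+-a^-/\Lambda\le-\sigma x^2+4\alpha\sqrt{1-\sigma}\,x+4\alpha^2.$$
Maximizing over $x$ gives the first bound. For $\alpha\le1$ the right side is at most $8\alpha$, and for $\alpha>1$ the second bound is trivial. ∎

**Proof of Theorem 4.1.** Condition throughout on $X\in S$. If $V\in\{0,1\}$, then $Q=Y$ and there is nothing to prove. Otherwise let
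$$g_b(y,h)=\mathbb E\big[(\Delta_b)_+-(\Delta_b)_-/\Lambda\mid Y=y,H=h\big],$$
where the expectation is over $\xi$. Lemma C.1, applied with a constant input in place of $X$, gives $\mathbb E\,g_b(Y,H)\le0$. By indistinguishability, the right side of (4) is
$$\sum_b\mathbb E[\mathbf 1_{A_b}g_b(Y,H)]\le\sum_b\mathbb P(A_b)\,\mathbb E\,g_b(Y,H)+\alpha\sum_{b,y,h}|g_b(y,h)|.$$
The decision $\mathbf 1\{Q>c\}$ differs from exactly one value of $b$. Thus $\sum_b|g_b(0,h)|\le c$ and $\sum_b|g_b(1,h)|\le1-c$, and the total is at most $m\alpha$. ∎

**Proof of Theorem 4.2.** Apply Lemma B.1 with $\mathcal V=\{0,1/n,\dots,1\}$. Let $\mathcal U$ consist of the $O(n)$ functions $\mathbf 1\{y=y_0,v\in I\}$, where $I$ is an initial or final segment of $\mathcal V$. For a suitable $C_0$, the error in (1) is at most $\alpha$.

If $g:[0,1]\to[0,1]$ is monotone, then $\mathbf 1\{y=y_0\}g(v)=\int_0^1\mathbf 1\{y=y_0,g(v)>\tau\}\,d\tau$ is a mixture of members of $\mathcal U$. By the triangle inequality in $L^2(d\tau)$, it also satisfies (1) with error $\alpha$. This covers the functions $u_b^\pm$ for all $c$ and $\Gamma$ at once.

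For each $b$, set $a^\pm=\mathbb E[\mathbf 1_{A_b}(\Delta_b)_\pm]$ and $\bar a^\pm=\mathbb E[\mathbf 1_{A_b}\bar u_b^\pm(V)]$. Lemma C.1 and (1) give the hypotheses of Lemma C.2 with $\Lambda'=G$. Summing over $b$ in (4) proves the bound.

For the last claim, $U$ would be $\Gamma$-valid if the feedback were drawn from $\widehat W$. By the triangle inequality in $L^2$, replacing $\widehat W$ by $W$ changes the square root of the mean of any $[0,1]$-valued variable by at most $\zeta$. Lemma C.2 then applies with $\alpha+\zeta$. ∎

**Proof of Theorem 4.3(a).** We apply Theorem 6.1, proved below, to misclassification loss. Since $\Lambda^2>\Gamma(W)$, there is $s\in(0,1)$ with $R_W(s)<r:=R_{\Lambda^2}(s)$.

The binary channel $T$ with false positive rate $s$ and true positive rate $r$ is a $\Lambda$-selection channel. To see this, take $\omega_{j,y}=1$ if $j=y$ and $1/\Lambda$ otherwise, and $\nu_1/\nu_0=\Lambda s/(1-s)$.

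Let $\beta>0$ be the slope of a supporting line to the concave function $R_W$ at $s$. Take the prior with $p_0/p_1=\beta$. A test with rates $(s',r')$ has risk $p_1(1-r'+\beta s')$. The Bayes risk of $W$ is therefore $p_1(1-R_W(s)+\beta s)$, while that of $T$ is at most $p_1(1-r+\beta s)$, which is smaller. Theorem 6.1(b) gives $\rho_\Lambda>0$, and Theorem 6.1(a) gives the claim with $\rho=\rho_\Lambda/4$. ∎

**Proof of Theorem 4.3(b).** We use Assouad's method with misclassification loss, which changes the regret by a factor of two. Let
$$\varepsilon=\min\big\{1,\max\{26\sigma,\sqrt{d'/n}\}\big\},\qquad\mu=\frac1{16n\varepsilon^2}.$$
Give mass $\mu$ to each of the shattered points $x_1,\dots,x_{d'-1}$, and give the remaining mass to the last shattered point $x_0$. Set $Y=0$ at $x_0$. At $x_i$, let $Y=1$ with probability $p=(1+\theta_i\varepsilon)/2$, where the $\theta_i$ are independent uniform signs.

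At $x_i$, the learned decision $\mathbf 1\{Q>1/2\}$ has a false positive rate $s$ and a true positive rate $r\le R_\Gamma(s)$. Take $\omega=1$ when the benchmark is correct and $\omega=1/\Lambda$ otherwise. Per unit mass, the regrets at $x_i$ against the decisions $0$ and $1$ are
$$g_0=(1-p)s-pr/\Lambda,\qquad g_1=p(1-r)-(1-p)(1-s)/\Lambda.$$
By shattering, one benchmark attains $\max\{g_0,g_1\}$ at every $x_i$ and is correct at $x_0$.

Let $s_0=1/(1+G)\ge1/(2G)$. Say that the learner *guesses* $\theta_i=+1$ if $s\ge s_0$, and $\theta_i=-1$ otherwise. Flipping $\theta_i$ changes the law of the training data by at most $2n\mu\varepsilon^2=1/8$ in squared Hellinger distance, and hence by less than $1/2$ in total variation. The guess is therefore wrong with probability at least $1/4$.

If $\varepsilon=1$, then $\max\{g_0,g_1\}$ is always nonnegative, and it is at least $s_0$ after a wrong guess. Its mean is at least $1/(8G)$.

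Suppose now that $\varepsilon<1$, so that $\sigma\le\varepsilon/26$. If $\Lambda$ were replaced by $G$, then $g_0$ and $g_1$ could not both be negative, since that would give $\Gamma s(1-r)<r(1-s)$. Thus we always have $\max\{g_0,g_1\}\ge-\sigma/\Lambda\ge-2\sigma/G$.

If $s\ge s_0$ then $r\le Gs$. If also $\theta_i=-1$, then
$$g_0\ge s\Big(\frac{1+\varepsilon}2-\frac{1-\varepsilon}{2(1-\sigma)}\Big)\ge s_0(\varepsilon-\sigma).$$
If $s<s_0$ then $1-s\le G(1-r)$ and $1-r\ge s_0$. If also $\theta_i=+1$, the same bound holds for $g_1$. Hence
$$\mathbb E\max\{g_0,g_1\}\ge\frac14\cdot\frac{\varepsilon-\sigma}{2G}-\frac34\cdot\frac{2\sigma}G\ge\frac{\varepsilon}{16G}.$$

In both cases, summing over the points gives expected regret at least $(d'-1)/(256\,Gn\varepsilon)$, which is the claimed bound. ∎

### C.2 Proof from Section 5

We use two known algorithms for standard Gaussian inputs and arbitrary binary labels. Let $\mathrm{opt}$ be the error of the best hyperplane through the origin. Each algorithm succeeds with probability $1-\delta$ at a cost polynomial in $\log(1/\delta)$.

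- **(F1)** In time $\mathrm{poly}(D,1/\varepsilon)$, one can find a hyperplane through the origin with error at most $C_2\,\mathrm{opt}+\varepsilon$, where $C_2\ge1$ ([25], trying a grid of guesses for $\mathrm{opt}$).
- **(F2)** In time $D^{\mathrm{poly}(1/\kappa)}$, one can find an efficiently computable classifier with error at most $\mathrm{opt}+\kappa$ [24].

**Proof of Theorem 5.1.** Let $\varepsilon\in(0,1)$. We prove the bound $2\varepsilon$, which suffices after halving $\varepsilon$. Every subroutine uses fresh samples, and a union bound covers their failures.

*Step 1: the regret is a directional derivative.* For $t\in[0,1]$, define
$$\psi_0(t)=\frac1{G-(G-1)t},\qquad\psi_1(t)=-\frac1{1+(G-1)t},\qquad s(t)=t\,\psi_0(t).$$
Then $1/G\le|\psi_y|\le1$ and $0\le\psi_y'\le G$. Direct substitution gives
$$1-s=G(1-t)\psi_0,\qquad R_\Gamma(s)=Gt|\psi_1|,\qquad1-R_\Gamma(s)=(1-t)|\psi_1|.$$

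We will learn a function $t:\mathbb R^D\to[0,1]$ and output $Q=\mathbf 1\{U<s(t(X))\}$. Write $\Psi=\psi_Y(t(X))$. By validity and the identities above, the regret against $f$ is at most $a-Ga'/\Lambda$, where
$$a=\mathbb E\big[\mathbf 1\{f=Y\}\,|\Psi|\,|t-f|\big],\qquad a'=\mathbb E\big[\mathbf 1\{f\ne Y\}\,|\Psi|\,|t-f|\big].$$
Also $a-a'=\mathbb E[\Psi(t-f)]$ and $a+a'\ge\mathbb E|t-f|/G$. It therefore suffices to find $t$ such that
$$\mathbb E[\Psi(t-f)]\le\frac{\sigma}{2G}\,\mathbb E|t-f|+\varepsilon\qquad\text{for every hyperplane }f.\tag{5}$$
Indeed, (5) gives $(1-\sigma/2)a\le(1+\sigma/2)a'+\varepsilon$. Hence $a\le a'/(1-\sigma)+2\varepsilon=Ga'/\Lambda+2\varepsilon$.

*Step 2: optimization with relative error.* Given $t$, we compute $O(1+\log(1/\varepsilon))$ classifiers such that, for each hyperplane $f$, some classifier $g$ in the list satisfies
$$\mathbb E[\Psi(g-f)]\le\frac{\sigma}{2G}\,\mathbb E|t-f|+\frac\varepsilon4.\tag{6}$$

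First run (F1) on labels drawn from $\mathrm{Bernoulli}(t(X))$ to obtain a hyperplane $f_0$. Rotate coordinates so that $f_0(x)=\mathbf 1\{x_1>0\}$. For any $f$, put $\theta=\mathbb P(f\ne f_0)$ and $\bar\theta=\max\{\theta,\varepsilon\}$. The triangle inequality gives
$$\bar\theta\le(C_2+1)\,\mathbb E|t-f|+\varepsilon.$$
Set
$$\eta=\frac{\sigma}{4G(C_2+1)}\le\frac18,\qquad B=5\sqrt{\log(1/\eta)},\qquad\kappa=\frac{\eta}{4B}.$$
To prove (6), it is enough to find $g$ with $\mathbb E[\Psi(g-f)]\le2\eta\bar\theta$.

For binary $Z$ and $g$ we have $\mathbb P(g\ne Z)=\mathbb EZ+\mathbb E[(1-2Z)g]$. The first classifier in the list is the output of (F2) on labels $Z$ with $\mathbb E[1-2Z\mid X,Y]=\Psi$. It satisfies $\mathbb E[\Psi(g-f)]\le\kappa$, which suffices when $B\bar\theta>1/2$.

The list has one further classifier for each power of two $\tau\in[\varepsilon,1/2]$. Accept each sample with probability $w(x)=\exp(-(\tau^{-2}-1)x_1^2/2)$. The acceptance rate is $\tau$. The accepted inputs become standard Gaussian after $x_1$ is divided by $\tau$, and this map preserves hyperplanes through the origin. On the band $|x_1|\le\tau$ we have $w>1/2$, so we can draw labels $Z$ with
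$$\mathbb E[1-2Z\mid X,Y]=\frac{\Psi\,\mathbf 1\{|X_1|\le\tau\}}{2w(X)}.$$
Run (F2) on the accepted samples. Let $g$ equal its output on the band and $f_0$ elsewhere. Then
$$\mathbb E[\Psi(g-f)]\le2\tau\kappa+\mathbb P(f\ne f_0,\ |X_1|>\tau).\tag{7}$$

When $B\bar\theta\le1/2$, one of the scales satisfies $B\bar\theta\le\tau\le2B\bar\theta$. The first term in (7) is then at most $\eta\bar\theta$.

For the second term we may assume $\theta>0$. Let $\varrho$ be the length of the projection of $X$ onto the plane spanned by the normals of $f$ and $f_0$. The angle between these normals is less than $3.2\,\theta$, so $f\ne f_0$ implies $|X_1|\le3.2\,\theta\varrho$. The length $\varrho$ is independent of the event $f\ne f_0$, and $\mathbb P(\varrho>z)=e^{-z^2/2}$. The second term is thus at most $\theta\exp(-B^2/20.48)\le\eta\theta$. This proves (6).

*Step 3: descent.* Start with $t\equiv1/2$. In each round, compute the list and estimate $\mathbb E[\Psi(t-g)]$ to within $\varepsilon/4$ for each member $g$. If all estimates are at most $\varepsilon/2$, stop. In that case (6) implies (5).

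Otherwise we have found $g$ with $\mathbb E[\Psi(t-g)]\ge\varepsilon/4$. Take the Frank–Wolfe step $t\leftarrow t+\lambda(g-t)$ with $\lambda=\varepsilon/(4G)$. The potential $\mathbb E\int_0^{t(X)}\psi_Y(z)\,dz$ lies in $[-1,1]$, and the step decreases it by at least
$$\frac{\lambda\varepsilon}4-\frac{G\lambda^2}2=\frac{\varepsilon^2}{32G}.$$
There are at most $64G/\varepsilon^2$ steps. Since $1/\kappa=\mathrm{poly}(G/\sigma)$, the running time is as claimed. ∎

### C.3 Proof from Section 6

**Proof of Theorem 6.1.** Taking $v$ to be a point mass shows that $\rho_\Lambda\ge0$. By the minimax theorem,
$$\rho_\Lambda=\max_v\ \max_{(\nu_j,b_j,\omega_j)_j}\ \min_{R\in\mathcal R}\ \sum_j\nu_j\sum_yv_y\,\omega_{j,y}\,\big(R_y-\ell(b_j,y)\big),\tag{8}$$
where the inner maximum is over finitely supported distributions on pairs $(b,\omega)$.

*Lower bound in (a).* Take maximizers in (8). Let $X$ be uniform on $N$ points, and give each point a fixed label $y(x)$, drawn independently from $v$. Draw $j\sim\nu$ independently. The user has $\pi\equiv1$ and weight $\omega_{j,y(X)}$, and the benchmark is the constant $b_j$.

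With probability at least $1-n/N$, the test input is absent from the training data. On that event, its label has law $v$ and is independent of the rule which the learner applies at that input. By (8), the conditional expected regret is at least $\rho_\Lambda$. The overall expected regret is thus at least $\rho_\Lambda-2n/N$. Some fixed labeling and some fixed $j$ attain this bound, and the corresponding user depends on $X$ alone. Now let $N\to\infty$.

*Upper bound in (a).* Take a grid $\mathcal V$ as in Appendix B. For each $v\in\mathcal V$, choose a minimizer $R^v$ in the definition of $\rho_\Lambda$, and set $u_b^\pm(v,y)=(R^v_y-\ell(b,y))_\pm$. Then $\bar u_b^+-\bar u_b^-/\Lambda\le\rho_\Lambda$.

Learn $V$ by Lemma B.1 with these $2M$ functions, and apply to $H$ a rule with risk vector $R^V$. With $A_b=\{\pi=1,f=b\}$, the regret is at most
$$\sum_b\mathbb E\big[\mathbf 1_{A_b}\big(u_b^+(V,Y)-u_b^-(V,Y)/\Lambda\big)\big].$$
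By (1), replacing any of the $2M$ functions $u$ by $\bar u$ changes this sum by at most $2\alpha$. The sets $A_b$ are disjoint, so the sum is at most $\rho_\Lambda+4M\alpha$.

*Part (b).* Put $z_y=\sum_j\nu_j\omega_{j,y}>0$, and let $T$ be the selection channel defined by $\nu$ and the $\omega_j$. The objective in (8) equals
$$\sum_yv_yz_y\Big(R_y-\sum_jT(j\mid y)\,\ell(b_j,y)\Big).$$
Minimize over $R$ and maximize over the actions $b_j$. The result is a positive multiple of the Bayes risk of $W$ minus that of $T$, under the prior proportional to $v_yz_y$. For each $T$, these priors range over all priors as $v$ varies. This proves (b).

*Part (c).* Use the same learner with minimizers for $\Lambda'$, so that $\Lambda'\bar u_b^+\le\bar u_b^-$. Lemma C.2, applied to each of the $M$ actions, gives the bound. ∎
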